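# Optimal Stopping with a Horizon-Free Number of Rollouts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many simulated trajectories, or rollouts, are needed to estimate the value of an optimal stopping problem with $T$ dates and rewards in $[0,1]$. The underlying process is arbitrary and unknown, and a rollout may be restarted from any history already seen. Existing guarantees for accuracy $\varepsilon$ grow like $T^{O(1/\varepsilon)}$. We prove that $\exp(O(\varepsilon^{-1}\log^4(1/\varepsilon)))$ rollouts suffice for every $T$. The algorithm solves for the compensator of the value process, on a random clock that a single rollout can sample. We then prove that every bound independent of $T$ is at least $\varepsilon^{-\Omega(\log(1/\varepsilon))}$. Horizon-free valuation is therefore possible, but not at a polynomial price. Finally, we show that executing a near-optimal stopping rule, as opposed to estimating its value, takes $\Theta(T)$ rollouts at any fixed small accuracy.

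## 1 Introduction

A line of work in reinforcement learning (RL), started by an open problem of Jiang and Agarwal (2018), asks whether a long horizon is costly when the total reward is at most one and data are counted in trajectories. Wang et al. (2020) obtain a polylogarithmic dependence on the horizon, Li et al. (2021) remove the dependence, and Zhang et al. (2022) do so with bounds polynomial in the other parameters. These results concern finitely many states and stationary dynamics. The question matters most when the horizon comes from discretizing time, for then it asks whether a finer grid requires more data.

Optimal stopping is a basic decision problem in which the states are typically far from finite. Regression and deep learning methods (Tsitsiklis and Van Roy, 1999; Longstaff and Schwartz, 2001; Becker et al., 2019) rely on a good function class. Goel et al. (2017) obtain a logarithmic dependence on the horizon $T$, relative to a restricted class of policies. Tree-based estimators need no such class, but their cost is at least exponential in $T$ (Broadie and Glasserman, 1997; Kearns et al., 2002; Zhou et al., 2021).

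The closest work is that of Chen and Goldberg (2026). They assume only a simulator that completes a given history to a full path, and show that $\exp(O(\varepsilon^{-2}))\,T^{O(1/\varepsilon)}$ calls give the value to within $\varepsilon$. They leave tighter bounds open. The recursive estimators of AmaniHamedani et al. (2026), which aim at relative error, also pay a power of the horizon for each level of nesting. Cetin et al. (2025) avoid this factor in stochastic packing by subsampling dates uniformly. Their error is $\varepsilon T$, however, which says nothing about a single stop.

The factor arises because a simulated path must be branched at every date. A stopping opportunity may last for one date and leave no trace on the path, so it is not clear that any date can be skipped.

This raises three questions. Can the value be estimated from a number of rollouts that does not depend on $T$? If so, can this number be polynomial in $1/\varepsilon$? Can a near-optimal rule also be *executed* with a number of rollouts independent of $T$?

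The answers are yes, no and no. Write $N(\varepsilon,T)$ for the number of rollouts needed to estimate the value. Theorems 6 and 7 give absolute constants $c,C>0$ such that, for small $\varepsilon$,
$$
\exp\big(c\log^2(1/\varepsilon)\big)\ \le\ \sup_T N(\varepsilon,T)\ \le\ \exp\big(C\varepsilon^{-1}\log^4(1/\varepsilon)\big).
$$
The upper bound removes $T$ from the guarantee of Chen and Goldberg and also improves its dependence on $\varepsilon$. Theorem 12 shows that executing a rule takes a number of rollouts linear in $T$. We do not determine the exact growth rate between the two displayed bounds.

Section 2 sets up the model and the random clock. Section 3 characterizes the value through its compensator, and Section 4 turns this into an algorithm. Section 5 gives the lower bound, Section 6 treats stopping rules, and Section 7 concludes. All proofs are in the Appendix.

## 2 Problem Formulation and Preliminaries

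Logarithms are natural unless a base is shown. We identify an adapted process with a function on histories. Conditional expectations are computed from the transition kernels, so identities between adapted processes hold at every history.

### 2.1 Classical formulation

An *instance* of horizon $T$ consists of a process $X_0,\dots,X_T$ and rewards $Z_t=g_t(X_0,\dots,X_t)\in[0,1]$. The process takes values in standard Borel spaces, $X_0$ is fixed, and the transition kernels may depend on the whole history. Let $\mathbb E_t$ denote expectation given $X_0,\dots,X_t$. The value process is
$$
V_{T+1}=0,\qquad V_t=\max\{Z_t,\mathbb E_tV_{t+1}\}.
$$
It is the smallest supermartingale dominating $Z$, and $V_0=\sup_{\tau\le T}\mathbb E Z_\tau$.

### 2.2 Formulation with a simulator

**Definition 1.** In a *rollout*, an algorithm names either the initial history or a prefix of a path it has received. It receives a fresh full path drawn conditionally on that history, together with the rewards along it. Let $N(\varepsilon,T)$ be the least $q$ such that some randomized algorithm making at most $q$ rollouts estimates $V_0$ to within $\varepsilon$, with probability at least $2/3$, on every instance of horizon $T$. Put $N(\varepsilon)=\sup_TN(\varepsilon,T)$.

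Each rollout is one call to the simulator of Chen and Goldberg (2026), or one reset of the environment in RL terms. Counting single transitions is a different question, since a scheme that simulates $O(T)$ transitions may still reset at every date.

### 2.3 Some preliminary results

Let $M_t=\max_{t\le s\le T}Z_s$ and $M_{T+1}=0$. For bounded adapted $f$, define
$$
a_t=\mathbb E_t[M_t-M_{t+1}],\qquad (Kf)_t=\mathbb E_t\sum_{s=t}^Ta_sf_s. \tag{1}
$$
We regard $a_t\ge0$ as the duration of date $t$ on a random clock. The expected remaining duration is $(K1)_t=\mathbb E_tM_t\le1$, however many dates there are.

A *last-passage sample* from a history $h$ of date $t$ is produced as follows. Make one rollout from $h$, and draw $U$ uniformly from $(0,1)$. Return the history up to the last date $L\ge t$ with $Z_L>U$. If there is no such date, return a null symbol, on which every function is taken to be zero.

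**Lemma 2.** *If $h'$ is a last-passage sample from $h$, then $\mathbb Ef(h')=Kf(h)$, and $\mathbb P(L=t)=a(h)$.*

This is an elementary case of the dual projection of a last passage time (Azéma, 1972). It lets us integrate against the clock without evaluating $a$ at any date. We need two further properties of $K$, both free of $T$.

**Lemma 3.** *Let $f$ be bounded and adapted.*

*(i) $K(f\,Kf)\ge0$.*

*(ii) If $\rho>0$ is bounded and adapted, $|f|\le\rho$, and $K\rho\le c$ everywhere, then $K\big(\rho\,(Kf)^2\big)\le64c^2K(f^2/\rho)$.*

## 3 The Compensator Rate: The Theory

Backward induction passes through all $T$ conditional expectations. We instead take as the unknown the rate of the compensator of the value process. Jia and Zhou (2023) use such a rate, their q-function, to state continuous-time RL independently of the time step. Here the rate is measured against the clock (1), because no regularity in calendar time is available.

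### 3.1 A regularized equation

Fix a temperature $\gamma\in(0,1)$, and put $\lambda=e/\gamma$ and $\Lambda=\log\lambda$. Note that $\Lambda\ge1$ and $\gamma\Lambda\le1$. Consider
$$
u_{T+1}=0,\qquad u_t=\mathbb E_tu_{t+1}+a_te^{(Z_t-u_t)/\gamma}. \tag{2}
$$
An exponential term of this kind arises when the stopping intensity is regularized by entropy (Dong, 2024).

**Theorem 4.** *Equation (2) has a unique solution $u$. With $w^*=e^{(Z-u)/\gamma}$,*
$$
u=Kw^*,\qquad Kw^*+\gamma\log w^*=Z,\qquad 0<w^*\le\lambda,\qquad |u-V|\le\gamma\Lambda. \tag{3}
$$

The second identity in (3) involves the dynamics only through $K$, which we can sample. By Lemma 3-(i), it is a monotone equation for $w^*$.

### 3.2 A contracting iteration

For adapted $\theta$ and $x$, define the pointwise update $S$ and the map $\Phi$ by
$$
S(\theta,x)=\min\Big\{\Lambda,\ \frac{\theta+\eta(Z-x)}{1+\eta\gamma}\Big\},\qquad
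\Phi(\theta)=S\big(\theta,\,Ke^{S(\theta,Ke^\theta)}\big),\qquad \eta=\frac1{400\Lambda}.
$$
The map $\Phi$ is a step of the mirror-prox method (Nemirovski, 2004) with entropy regularization, as used for games by Cen et al. (2021). We measure its progress by
$$
\mathcal E(\theta)=\sup_h\,K\big[D(w^*,e^\theta)\big](h),\qquad D(x,y)=x\log\frac xy-x+y .
$$

**Theorem 5.** *We have $\mathcal E(0)\le3\Lambda$. If $\theta$ is bounded, $\theta\le\Lambda$ and $\mathcal E(\theta)\le4\Lambda$, then*
$$
\mathcal E(\Phi(\theta))\le\frac{\mathcal E(\theta)}{1+\eta\gamma},\qquad |Ke^\theta-u|^2\le26\Lambda\,\mathcal E(\theta).
$$

The supremum over histories in $\mathcal E$ keeps $Ke^\theta$ of order $\Lambda$ everywhere, although $e^\theta$ may be as large as $\lambda$. This is what permits a step size of order $1/\Lambda$.

## 4 A Horizon-Free Algorithm

The iterates of $\Phi$ are functions on all histories and cannot be stored. We evaluate them recursively and only where needed, as Cetin et al. (2025) and Zhang and Jaillet (2025) do for gradient methods.

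Given $\varepsilon\in(0,1/2]$, choose $\gamma\in(0,1)$ with $\gamma\Lambda=\varepsilon/3$, and set
$$
n=\Big\lceil\frac{2\log(156/\gamma^2)}{\eta\gamma}\Big\rceil,\qquad B=\big\lceil(104\,n^2\lambda^4/\gamma^2)^2\big\rceil. \tag{4}
$$

**Algorithm 1.** For a randomized routine $\hat f$, let $\mathrm{Avg}(\hat f,h)$ draw $B$ independent last-passage samples from $h$, call $\hat f$ on each, and return the average. Every call uses fresh randomness. Define $\hat\theta_0(h)=0$ and
$$
\hat\phi_i(h)=S\big(\hat\theta_i(h),\mathrm{Avg}(e^{\hat\theta_i},h)\big),\qquad
\hat\theta_{i+1}(h)=S\big(\hat\theta_i(h),\mathrm{Avg}(e^{\hat\phi_i},h)\big),
$$
where $S$ uses the reward at $h$. Output $\mathrm{Avg}(e^{\hat\theta_n},X_0)$.

**Theorem 6.** *On every instance, Algorithm 1 estimates $V_0$ to within $\varepsilon$ with probability at least $2/3$. It makes at most $(B+1)^{2n+1}$ rollouts. Hence, for an absolute constant $C$,*
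$$
N(\varepsilon)\le\exp\big(C\varepsilon^{-1}\log^4(1/\varepsilon)\big).
$$

The algorithm inspects only rewards, and spends $O(T)$ arithmetic operations per rollout. For a continuous-time process with rewards in $[0,1]$, the same number of rollouts serves every finite exercise grid.

## 5 Horizon-Free Bounds Cannot Be Polynomial

**Theorem 7.** *Let $\varepsilon\le2^{-12}$ and $k=\lfloor\frac15\log_2\frac1{4\varepsilon}\rfloor$. Then $N(\varepsilon)\ge4^{k^2}/5$.*

We first build a small Markov chain that is hard to value if one can restart it only from states in which it has been absorbed. We then place its transitions in time so that no algorithm can restart it anywhere else.

Call an algorithm *blind* if it sees only rewards and names a history by an earlier rollout and a date. The standard device of hiding states behind random labels reduces the problem to this case.

**Lemma 8.** *Fix $T$, $q$, $\delta>0$, and finitely many finite-state Markov instances of horizon $T$. Suppose an algorithm with at most $q$ rollouts has a given accuracy and success probability on all instances of horizon $T$. Then a blind algorithm with at most $q$ rollouts attains both, up to $\delta$, on the fixed instances. The same holds for the expected loss of the online rules in Section 6.*

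### 5.1 A chain with cancellations

Let $k\ge2$ and $p=4^{-k}/k$. A *type* is a pair $(j,\sigma)$ with level $j\in\{0,\dots,k\}$ and sign $\sigma=\pm1$. At each step the chain is absorbed with probability $p$. Its other transition probabilities are
$$
G\big((j,\sigma),(i,\sigma')\big)=4^{-(j-i)}\mathbf 1\{i<j,\ \sigma'=(-1)^{j-i-1}\sigma\}+\frac{b_j}{2k}\mathbf 1\{i<k\}, \tag{5}
$$
where $b_j=1-p-\sum_{d=1}^j4^{-d}\in[\frac12,1]$. Each row of $G$ sums to $1-p$.

The reward is $1/2$ before absorption. On absorption from type $y$, it becomes a Bernoulli variable of mean $\beta(y)$, called the *final reward*, and then stays constant. We take $\beta(0,+)=1$, $\beta(k,\pm)=1/2$, and $\beta=0$ otherwise. The value of the chain is $1/2+W$, where $W$ is the unique solution of
$$
W=\max\{0,\ p(\beta-\tfrac12)+GW\}. \tag{6}
$$

In the *sampling game*, a player holds handles with hidden types. At first there is one handle, of type $(k,\sigma)$. A query to a handle runs the chain from its type until absorption. The player learns the final reward and whether absorption occurred at the first step. If it did not, the player also receives a new handle, whose type is the one from which the chain was absorbed.

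**Proposition 9.** *We have $|W(k,+)-W(k,-)|\ge16^{-k}/(2k)$. For any player making $q$ queries, the laws of the observations under $\sigma=+$ and $\sigma=-$ are within $q\,4^{-k^2}$ in total variation.*

### 5.2 Hiding the transition dates

Fix a large integer $\ell$. List the words of length at most $\ell$ over $\{1,\dots,\ell^2\}$ lexicographically, with each word preceding its extensions. Give them the dates $0,2,4,\dots$ in this order, and write $[\omega]$ for the date of $\omega$. Let the horizon $m$ be the last such date plus one.

The instance $I_\sigma$ has unabsorbed states $(y,\omega)$, and starts from type $(k,\sigma)$ and the empty word. A state $(y,\omega)$ *fires* with probability $1/\ell$ at each date $[\omega i]$, where $i$ is a letter, and otherwise does not change. On firing at $[\omega i]$, it is absorbed with probability $p$, and moves to $(y',\omega i)$ with probability $G(y,y')$. Rewards are as in Section 5.1.

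A blind algorithm sees only the absorption date of each rollout, possibly $\infty$, and the final reward. Call $0$, $m+1$ and the finite absorption dates seen so far the *known dates*. They are all even.

A blind test for $\sigma$ is *ordinal* if it has two properties:

1. Every restart date is $e$ or $e-1$ for a known date $e$. A move is thus described by an earlier rollout, the rank of $e$, and the choice between $e$ and $e-1$.
2. The law of each move, and of the verdict, depends only on the earlier moves, the final rewards, and the relative order of the absorption dates, including which are infinite.

**Lemma 10.** *Suppose $N(\varepsilon)\le q$ and the values of $I_+$ and $I_-$ differ by more than $2\varepsilon$. Then some ordinal test with $q$ rollouts is correct with probability at least $3/5$ on each of them.*

This is the only place where we use that $q$ rollouts suffice for *every* horizon. The use of Ramsey's theorem to make an algorithm order-invariant goes back to Yao (1981) and Moran et al. (1985). Alon et al. (2019) apply it to randomized learners.

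**Lemma 11.** *For every ordinal test with $q$ rollouts, there is a player of the sampling game with at most $q$ queries whose verdict, under either sign, is within $2(q^2+q/p)/\ell$ of the test's verdict in total variation.*

## 6 Extension to Stopping Rules

An *online rule* observes one real path date by date and decides when to stop. It may make rollouts from the real histories seen so far, as well as from prefixes of earlier rollouts. It is $\varepsilon$-optimal if $\mathbb EZ_\tau\ge V_0-\varepsilon$.

**Theorem 12.** *(i) For $\varepsilon\in(0,1/2]$, there is an online rule that is $\varepsilon$-optimal on every instance and whose number of rollouts is at most*
$$
O\big(T\varepsilon^{-2}\log(1/\varepsilon)\big)+\exp\big(O(\varepsilon^{-1}\log^4(1/\varepsilon))\big).
$$

*(ii) If a rule with at most $q$ rollouts is $\frac1{32}$-optimal on every instance of horizon $T\ge2$, then $q\ge(T-3)/2$.*

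The contrast with Theorem 6 comes from hindsight. An estimator can wait until an opportunity has been lost on a simulated path and then return to it. An online rule has to detect the opportunity while it lasts.

## 7 Conclusion

The value of any optimal stopping problem with rewards in $[0,1]$ can be estimated from a number of rollouts that depends only on the accuracy. This number is necessarily superpolynomial, and no horizon-free bound holds for executing a rule.

Two quantitative questions remain open. The first is the growth of $\log N(\varepsilon)$, which we place between $\log^2(1/\varepsilon)$ and $\varepsilon^{-1}\log^4(1/\varepsilon)$. The second is whether $\mathrm{poly}(1/\varepsilon,\log T)$ rollouts suffice. Theorem 7 does not exclude this, because its proof uses horizons of Ramsey size.

## Appendix. Proofs of Statements

### Proof of Lemma 2

For $s\ge t$, we have $L=s$ exactly when $M_{s+1}\le U<M_s$. Hence $\mathbb Ef(h')=\mathbb E_t\sum_{s\ge t}(M_s-M_{s+1})f_s$. Conditioning the $s$-th term on the history at date $s$ gives $Kf(h)$. The case $s=t$ of the first sentence gives $\mathbb P(L=t)=a(h)$. ∎

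### Proof of Lemma 3

Fix a history of date $t$, and put $\Sigma=\sum_{s\ge t}a_sf_s$. By the tower property,
$$
K(f\,Kf)_t=\mathbb E_t\sum_{t\le s\le r}a_sf_sa_rf_r\ge\tfrac12\mathbb E_t\Sigma^2. \tag{7}
$$
This proves (i).

For (ii) we may assume $f\ge0$. Let $Y_s=\max_{t\le r\le s}\mathbb E_r\Sigma$ and $Y_{t-1}=0$, so that $(Kf)_s\le Y_s$. Write $A=K(\rho(Kf)^2)_t$. Summation by parts gives
$$
A\le\mathbb E_t\sum_{s\ge t}a_s\rho_sY_s^2=\mathbb E_t\sum_{r\ge t}(Y_r^2-Y_{r-1}^2)(K\rho)_r\le c\,\mathbb E_tY_T^2 .
$$
By Doob's inequality, (7) and the Cauchy–Schwarz inequality,
$$
A\le4c\,\mathbb E_t\Sigma^2\le8c\,K(f\,Kf)_t\le8c\sqrt{A\,K(f^2/\rho)_t}.
$$
Since $A$ is finite, (ii) follows. ∎

### Proof of Theorem 4

The map $x\mapsto x-a_te^{(Z_t-x)/\gamma}$ is an increasing bijection of $\mathbb R$. Backward induction therefore gives existence and uniqueness for (2). It also shows that subsolutions lie below $u$ and supersolutions lie above $u$. Summing (2) gives $u=Kw^*\ge0$, and the second identity in (3) restates the definition of $w^*$.

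Let $\bar u=V+\gamma(\Lambda-1)+\gamma K1$. Then $e^{(Z-\bar u)/\gamma}\le\gamma$, while $\bar u_t-\mathbb E_t\bar u_{t+1}\ge\gamma a_t$ and $\bar u_{T+1}\ge0$. So $\bar u$ is a supersolution, and $u\le V+\gamma\Lambda$.

For the lower bound, fix a constant $z\in(\gamma\Lambda,1]$. Let $\psi$ equal $0$ below $z-\gamma$, equal $1$ above $z$, and be linear in between. Put
$$
\underline u_t=(z-\gamma\Lambda)\,\mathbb E_t\psi(M_t),\qquad\text{so that }\underline u_{T+1}=0 .
$$
The difference $\psi(M_t)-\psi(M_{t+1})$ is at most $(M_t-M_{t+1})/\gamma$, and it vanishes unless $Z_t>z-\gamma$. When $Z_t>z-\gamma$, we have $Z_t-\underline u_t\ge\gamma(\Lambda-1)$. Thus
$$
\underline u_t-\mathbb E_t\underline u_{t+1}\le\frac{a_t}\gamma\mathbf 1\{Z_t>z-\gamma\}\le a_te^{(Z_t-\underline u_t)/\gamma}.
$$
So $\underline u$ is a subsolution. At a history with $Z_t=z$ we have $\psi(M_t)=1$, whence $u_t\ge z-\gamma\Lambda$.

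Since $z$ is arbitrary and $u\ge0$, we get $u\ge Z-\gamma\Lambda$ everywhere. This is the bound $w^*\le\lambda$. It also shows that the supermartingale $u+\gamma\Lambda$ dominates $Z$, and hence $V$. ∎

### Proof of Theorem 5

We use $Kw^*=u\le2$ and two elementary inequalities:
$$
D(x,y)\ge\frac{(x-y)^2}{2(x+y)},\qquad D(x,y)\ge\frac y2-x\log2. \tag{8}
$$
The first is Taylor's formula, and the second is $D(x,y/2)\ge0$. Since $D(w^*,1)\le\Lambda w^*+1$, we have $\mathcal E(0)\le3\Lambda$.

Put $w=e^\theta$, $v=e^{S(\theta,Kw)}$ and $w'=e^{S(\theta,Kv)}=e^{\Phi(\theta)}$. By (8), $Kw\le8\Lambda+4\log2\le11\Lambda$. By (8) and the Cauchy–Schwarz inequality,
$$
|Kw-u|^2\le2K(w+w^*)\,K[D(w^*,w)]\le26\Lambda\,\mathcal E(\theta).
$$
Also $v\le e^\eta(w+1)$, so $Kv\le13\Lambda$.

It remains to prove the contraction. Let $H(y)=y\log y-y$. At each history, $y^+=e^{S(\theta,x)}$ minimizes
$$
F(y)=\eta(x-Z)y+\eta\gamma H(y)+D(y,w)
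$$
over $(0,\lambda]$. As $F-(1+\eta\gamma)H$ is affine, first-order optimality gives
$$
F(y)\ge F(y^+)+(1+\eta\gamma)D(y,y^+),\qquad y\in(0,\lambda].
$$
Apply this with $(x,y)=(Kv,w^*)$ and with $(x,y)=(Kw,w')$, add the two inequalities, and discard the nonnegative term in $D(w',v)$. With $\xi=K(v-w)$, the result is
$$
\begin{aligned}
(1+\eta\gamma)D(w^*,w')\le{}&D(w^*,w)-D(v,w)+\eta\xi(v-w')\\
&-\eta\big[(Kv-Z)(v-w^*)+\gamma(H(v)-H(w^*))\big].
\end{aligned} \tag{9}
$$
By (3) and the convexity of $H$, the bracket is at least $(v-w^*)K(v-w^*)$. Its image under $K$ is nonnegative by Lemma 3-(i).

Next, $|\log w'-\log v|\le\eta|\xi|\le1$, so $\eta\xi(v-w')\le2\eta^2v\xi^2$. Lemma 3-(ii) with $\rho=v+w$ and $c=24\Lambda$, followed by (8), gives
$$
K[\eta\xi(v-w')]\le256\,\eta^2(24\Lambda)^2K[D(v,w)]\le K[D(v,w)].
$$
Apply $K$ to (9) and take the supremum over histories. ∎

### Proof of Theorem 6

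Let $w_i(h)=\mathbb Ee^{\hat\theta_i(h)}$ and $v_i(h)=\mathbb Ee^{\hat\phi_i(h)}$. Define deterministic functions on histories by
$$
\theta_0=0,\qquad\phi_i=S(\theta_i,Kw_i),\qquad\theta_{i+1}=S(\theta_i,Kv_i).
$$
By Lemma 2, the averages in Algorithm 1 have means $Kw_i$ and $Kv_i$. Their terms are independent and lie in $[0,\lambda]$, so their standard deviations are at most $\lambda/\sqrt B$.

The map $S$ is $1$-Lipschitz in each argument. By induction, $\mathbb E|\hat\theta_i-\theta_i|\le i\lambda/\sqrt B$ and $\mathbb E|\hat\phi_i-\phi_i|\le(i+1)\lambda/\sqrt B$ at every history. The exponential is $\lambda$-Lipschitz on $(-\infty,\Lambda]$. With $\delta=n\lambda^2/\sqrt B$, we obtain
$$
|w_i-e^{\theta_i}|\le\delta\quad(i\le n),\qquad|v_i-e^{\phi_i}|\le\delta\quad(i<n).
$$
Since $K1\le1$, it follows that $|\phi_i-S(\theta_i,Ke^{\theta_i})|\le\delta$, and then that $|\theta_{i+1}-\Phi(\theta_i)|\le\delta+\lambda\delta\le2\lambda\delta$.

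The derivative of $D(w^*,e^\theta)$ in $\theta$ is $e^\theta-w^*$, which has modulus at most $\lambda$ for $\theta\le\Lambda$. As long as $\mathcal E(\theta_i)\le4\Lambda$, Theorem 5 therefore yields
$$
\mathcal E(\theta_{i+1})\le\frac{\mathcal E(\theta_i)}{1+\eta\gamma}+2\lambda^2\delta .
$$
By (4), $2n\lambda^2\delta\le\gamma^2/52$. Induction gives
$$
\mathcal E(\theta_i)\le3\Lambda(1+\eta\gamma)^{-i}+\gamma^2/52\le4\Lambda\qquad(i\le n),
$$
and the choice of $n$ gives $\mathcal E(\theta_n)\le\Lambda\gamma^2/26$. By Theorems 4 and 5, $|Ke^{\theta_n}-V|\le2\gamma\Lambda$.

The output differs from $Ke^{\theta_n}(X_0)$ by at most $\lambda/\sqrt B+\delta\le\gamma/3$ in expectation. By Markov's inequality, it is within $3\gamma\Lambda=\varepsilon$ of $V_0$ with probability at least $2/3$.

Finally, suppose a call of $\hat\theta_i$ makes at most $c_i-1$ rollouts, where $c_0=1$. A call of $\hat\phi_i$ then makes at most $(B+1)c_i-1$, so we may take $c_{i+1}=c_i+B(B+1)c_i\le(B+1)^2c_i$. The total is at most $Bc_n\le(B+1)^{2n+1}$. The stated bound follows from $\Lambda=O(\log(1/\varepsilon))$, $n=O(\Lambda^3/\varepsilon)$ and $\log B=O(\Lambda)$. ∎

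### Proof of Lemma 8

Take one of the Markov instances and a large integer $b$. On the $b$-ary tree of depth $T$, place the initial state at the root, and draw the state of each child independently from the transition law of its parent. Each realization defines an instance: walk down the tree by uniform labels, and let $X_t$ consist of the label and the reward at the node reached.

Backward induction on this tree replaces each expectation by an average of $b$ independent terms. The value of the new instance therefore differs from the original value by at most $T/\sqrt b$ in expectation.

Run the given algorithm on this random instance, exposing the states of nodes only when they are visited. With probability at least $1-(q+T)(q+1)/b$, no freshly drawn step of a rollout, or of the real path if there is one, enters a node visited before. Until such a step occurs, the algorithm sees the rewards of the Markov instance together with independent uniform labels. A blind algorithm can generate those labels itself. Taking $b$ large proves both claims. ∎

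### Proof of Proposition 9

Put $w=\frac p2(1-\frac{b_0}{2k})^{-1}\in[\frac p2,\frac{2p}3]$. Set $W(0,+)=w$, $W(k,\sigma)=G((k,\sigma),(0,+))\,w$, and $W=0$ elsewhere. Level $k$ is never entered, and $G(y,(0,+))\le1/2$ for all $y$, so this function solves (6). Hence $|W(k,+)-W(k,-)|=4^{-k}w\ge16^{-k}/(2k)$.

A query to type $y$ yields a new handle of type $y'$ with probability $R(y,y')$, where $R=p\sum_{r\ge1}G^r$. For $y'$ of level below $k$, the second term in (5) gives
$$
R(y,y')\ge p\sum_{r\ge1}\frac{(1-p)^{r-1}}{4k}=\frac1{4k}. \tag{10}
$$
Let $\mu_j=\delta_{(j,+)}-\delta_{(j,-)}$. For $j\ge1$,
$$
\mu_jG=\sum_{d=1}^j(-1)^{d-1}4^{-d}\mu_{j-d}=\tfrac14\mu_{j-1}(I-G),
$$
and so $\mu_jR=\frac p4\mu_{j-1}$. Together with (10), this shows that
$$
R((j,\sigma),\cdot)=R_j+\tfrac p4\delta_{(j-1,\sigma)}\qquad(j\ge1),
$$
where $R_j$ is a nonnegative measure that does not depend on $\sigma$. Call a new handle a *copy* if it is drawn from the second term.

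Couple the games for the two signs through this decomposition. Their types differ only at the initial handle and at handles joined to it by a chain of copies. Since $\beta$ depends on the sign only at level $0$, the observations agree unless such a chain reaches length $k$.

To bound the probability of this event, consider one game alone. The copy indicators can be drawn after it ends, independently given all types and observations. By (10), each has conditional probability at most $(p/4)\cdot4k=4^{-k}$. At most $q$ handles lie $k$ generations below the initial one, so the probability is at most $q\,4^{-k^2}$. ∎

### Proof of Lemma 10

For a set $H=\{t_1<\dots<t_m\}\subset\{1,\dots,T\}$, let $I_\sigma^H$ perform the $i$-th transition of $I_\sigma$ at date $t_i$ and stay put at all other dates. It has the same value as $I_\sigma$. By Lemma 8, for each $T$ there is one blind test with $q$ rollouts that is correct with probability at least $3/5$ on all the $I_\sigma^H$. Extend this test arbitrarily, without anticipation, to all sequences of answers.

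Take $E\subset\{1,\dots,T\}$ with $|E|\le2q+1$. Feed the test a fixed sequence of $q$ answers whose absorption dates lie in $E\cup\{\infty\}$. Its *record* consists of the rollouts it chooses to restart, its verdict, and the number $|\{x\in E:x\le s\}|$ for each restart date $s$.

Color $E$ by the laws of these records, rounded to precision $\delta$, where answer sequences are indexed by ranks in $E$ and by final rewards. The number of colors does not depend on $T$. For $T$ large, Ramsey's theorem gives a set $H$ of size $m$ such that the color of $E\subset H$ depends only on $|E|$.

Through $H$, the test becomes a test for $I_\pm$: a restart at date $s$ becomes one at $|\{i:t_i\le s\}|$. Tests for $I_\pm$ are mixtures of finitely many deterministic tests, so we may pass to a subsequential limit as $\delta\to0$. The limit test is correct with probability at least $3/5$. The law of its record depends only on $|E|$, the ranks of the answers in $E$, and the final rewards.

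We check that this test is ordinal. Fix the first $i-1$ answers, and pad the sequence with answers having $e=\infty$. Let $s$ be the $i$-th restart date, and let $e^-<e^+$ be consecutive known dates. Take $E$ to consist of the finite absorption dates and one date $x$ with $e^-<x<e^+$. Then $\mathbb P(s<x)$ does not depend on $x$. So, almost surely, $s\in[e^-,e^+)$ implies $s\in\{e^-,e^+-1\}$. This is the first property.

Now take $E$ to consist of $1$ and the dates $e,e+1$ for each finite absorption date $e$ among these answers. The record then determines the descriptions of the first $i$ moves. Their joint law therefore depends only on the relative order and the final rewards of the first $i-1$ answers. The same holds for the verdict after $q$ answers. Conditioning on the earlier moves gives the second property. ∎

### Proof of Lemma 11

Generate each rollout from a run of the chain (5) and independent geometric variables of mean $\ell$, which count the letters tried until each firing. Call a state a *handle* if it is the initial state or if some rollout has been absorbed from it. Write $\omega_h$ for the word of a handle $h$.

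Suppose a rollout restarts in a handle $h$ and first fires at $\omega_hi$. We *register* the pair $(h,i)$. If the rollout is not absorbed there, it is later absorbed from a handle $h'$ at a word $\omega_{h'}i'$. Here $\omega_{h'}$ is $\omega_hi$ followed by zero or more *hidden letters*. We then attach $h'$ below $(h,i)$ and register $(h',i')$. The handles and registered pairs form a tree, which contains neither types nor hidden letters.

Declare failure if a pair is registered twice, a letter exceeds $\ell^2$, or a word becomes longer than $\ell$. The following facts hold until failure, by induction on the number of rollouts.

(a) *The tree determines the relative order of the registered words.* If $h'$ is attached below $(h,i)$, every registered word strictly extending $\omega_hi$ also strictly extends $\omega_{h'}$. Deleting the hidden letters therefore preserves lexicographic order.

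(b) *Every restart is in a handle or an absorbed state, and the tree and the moves determine which.* A path passes from $h$ to $h'$ during the dates from $[\omega_hi]$ to $[\omega_{h'}]$. Every word in this closed interval extends $\omega_hi$, and none strictly extends $\omega_{h'}$. By the observation in (a), and because $(h,i)$ is registered only once, the interval contains no known date. A restart at $e$ or $e-1$ thus occurs before the passage begins or after it is complete. Comparing $e$ with $[\omega_hi]$ decides which.

(c) *For a restart in $h$, the tree and the move determine how many letters have been passed.* The path being restarted leaves $h$ at a registered word $\omega_hi$, so the known date $e$ lies between $[\omega_h]$ and $[\omega_hi]$. If $e=0$, no letter has been passed. Otherwise $e$ is the date of a registered word beginning with $\omega_hi_0$, for a registered pair $(h,i_0)$. The number of letters passed is $i_0-1$ if the restart is at $[\omega_hi_0]-1$, and is $i_0$ otherwise.

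A player can now imitate the test. It maintains the tree, and finds by (b) the handle named by each move. If the restart is in an absorbed state, it repeats the earlier answer. Otherwise it queries the handle and draws $i$ and $i'$ itself, using (c) and independent geometric variables. By (a), it can report the relative order of the new absorption date. The imitation is exact until failure.

A first firing hits any given letter with probability at most $1/\ell$, and at most $2q$ pairs are registered. So a repeated pair has probability at most $2q^2/\ell$. Every word length is at most the total number of firings, whose mean is at most $q/p$. Every letter is at most the sum of all the geometric variables, whose mean is at most $\ell q/p$. By Markov's inequality, each of the other two kinds of failure has probability at most $q/(p\ell)$. ∎

### Proof of Theorem 7

Let $q=N(\varepsilon)$, which is finite by Theorem 6. The choice of $k$ gives $k\ge2$ and $2\varepsilon\le32^{-k}/2<16^{-k}/(2k)$.

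On entering a state $(y,\omega)$ with $|\omega|=\ell-r$, the value of $I_\sigma$ is $1/2+W_r(y)$, where $W_0=0$ and
$$
W_r=\big(1-(1-1/\ell)^{\ell^2}\big)\max\{0,\ p(\beta-\tfrac12)+GW_{r-1}\}.
$$
The map in (6) is a contraction, so $W_\ell\to W$ as $\ell\to\infty$. By Proposition 9, the values of $I_+$ and $I_-$ differ by more than $2\varepsilon$ for all large $\ell$.

Lemmas 10 and 11 and Proposition 9 now give
$$
\tfrac15\le q\,4^{-k^2}+4(q^2+q/p)/\ell .
$$
Let $\ell\to\infty$. ∎

### Proof of Theorem 12

(i) We construct an $8\varepsilon$-optimal rule, which suffices after rescaling $\varepsilon$. Take $\gamma$ as in Section 4, and let $b=\lceil\lambda/\varepsilon\rceil=O(\varepsilon^{-2}\log(1/\varepsilon))$.

At each date $t<T$, draw $b$ last-passage samples from the real history, and *mark* the date if one of them has $L=t$. By Lemma 2, this has probability $\pi_t=1-(1-a_t)^b$. The expected number of marks is at most $b(K1)_0\le b$.

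At a marked date, take the median $\hat V$ of $O(\log(b/\varepsilon))$ runs of Algorithm 1 started from the current history. Then $|\hat V-V_t|\le\varepsilon$ with probability at least $1-\varepsilon/b$. Stop if $Z_t\ge\hat V-2\varepsilon$. Stop also at $T$, or as soon as the number of marks exceeds $b/\varepsilon$. The number of rollouts is as claimed.

For the analysis, remove the cap on marks and replace each inaccurate $\hat V$ by $V_t$. This changes the outcome with probability at most $2\varepsilon$. The modified rule satisfies $Z_\tau\ge V_\tau-3\varepsilon\ge u_\tau-4\varepsilon$.

If $w_t^*>\gamma$, then $Z_t\ge u_t-\gamma\Lambda\ge V_t-\varepsilon$, so the modified rule stops at $t$ whenever $t$ is marked. Since $a_t(1-\pi_t)\le\pi_t/b$,
$$
\mathbb E\big[a_t\mathbf 1\{w_t^*>\gamma,\ \tau>t\}\big]\le\mathbb P(\tau=t)/b .
$$
Optional sampling in (2) gives
$$
u_0-\mathbb Eu_\tau=\mathbb E\sum_{t<\tau}a_tw_t^*\le\gamma+\lambda/b\le\gamma+\varepsilon .
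$$
As $u_0\ge V_0-\gamma\Lambda$, the modified rule is $6\varepsilon$-optimal, and the actual rule is $8\varepsilon$-optimal.

(ii) Consider a chain that starts in a *waiting* state with reward $1/2$. At each date $1,\dots,T$, it leaves this state with probability $1/T$. On leaving, with probability $1/2$ it receives reward $1$ for good. Otherwise it is *doomed*: the reward stays at $1/2$ for that date and is $0$ afterwards. Stopping on departure shows that $V_0\ge\frac12+\frac14(1-e^{-1})$. By Lemma 8, some blind rule with at most $q$ rollouts earns at least $\frac12+\frac18$.

The two kinds of departure are equally likely to occur by time $\tau$. Hence
$$
\mathbb EZ_\tau-\tfrac12=\tfrac12\,\mathbb P(\text{the chain becomes doomed at date }\tau).
$$
Let $A_t$ be the event that the rule reaches date $t$ and, at that date, either stops or makes a rollout from the current real history. Until it does one of these things, its observations have the same law whether the chain is still waiting or has just become doomed. Therefore
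$$
\mathbb P(A_t,\ \text{doomed at }t)=\frac{\mathbb P(A_t,\ \text{waiting at }t)}{2(T-1)} .
$$
At most $q+1$ of the events $A_t$ occur. Summing over $t$ gives $\frac18\le\frac{q+1}{4(T-1)}$, which is the claim. ∎
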